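\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dhh}{d_{\mathrm{Hell}}}

\begin{document}

\title{Short Proofs Of Posterior-Weighted Error Bounds For Gaussian Process Regression In Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the likelihood in a Bayesian inverse problem is replaced by a surrogate, accuracy matters most where the posterior has its mass. Helin, Stuart, Teckentrup and Zygalakis made this precise in three theorems. Two bound the error in the posterior by a posterior-weighted error in the surrogate, and the third bounds this weighted error for Gaussian process regression with random training points. We give short, self-contained proofs of all three. The first two follow from $\log x\le x-1$, with explicit constants and without the assumptions on normalization constants. Both claims of the third follow from one deterministic inequality, proved by compactness and scaling. No sampling inequality or estimate for random fill distances is imported, and the loss $N^\varepsilon$ in the rate is reduced to a power of $\log N$.
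\end{abstract}

\section{Introduction}

Inferring the parameters of a mathematical model from data usually means running the model many times. If each run involves solving a partial differential equation, this is often unaffordable, and the model is replaced by a surrogate fitted to a few runs. One then needs to know how the error in the surrogate affects the posterior distribution, and at which parameters the runs should be made.

Bounds on the error in the posterior in terms of prior-weighted norms can be found in \cite{st18,lst18,sprungk,cl25}. Helin, Stuart, Teckentrup and Zygalakis \cite{hstz} showed that the weight can be taken to be the posterior itself (their Theorems 1 and 2). Their result on experimental design (their Theorem 3) then shows that Gaussian process regression converges at an almost optimal rate in posterior-weighted norms, even if the region of low posterior density contains no training points.

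This paper gives simpler proofs of these three theorems. The original proof of the design theorem rests on the sampling inequality of \cite{alt12}, and on moment and tail bounds for the fill distance of random points from \cite{ocbg19}. We replace the former by a compactness argument on a single ball, and the latter by one union bound at a deterministic scale. Besides the projection property of the predictive mean, we quote only the textbook extension and embedding theorems for Sobolev spaces. The original proofs of the other two theorems split the Hellinger distance into a likelihood term and a normalization term, and estimate each in turn. We obtain both from one chain of inequalities in which the normalization constant never has to be estimated. The individual devices have precedents, in particular in \cite{bs91,dl54,duchon,kns22}, and these are credited after the corresponding statements.

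Section \ref{sec:inv} treats approximate posteriors and contains Theorems \ref{thm:mean} and \ref{thm:marg}. Section \ref{sec:gp} treats Gaussian process regression and contains Proposition \ref{prop:zeros} and Theorem \ref{thm:design}. The theorems are numbered as in \cite{hstz}. In section \ref{sec:ex}, two examples show that two assumptions used tacitly in \cite{hstz} cannot be omitted. All proofs are in the appendix.

\section{Bayesian Inverse Problems and Approximate Posteriors}\label{sec:inv}

We fix notation in subsection \ref{ssec:post}, and bound the error in the approximate posteriors in subsection \ref{ssec:hell}.

\subsection{Posterior Distributions and Surrogate Models}\label{ssec:post}

Let $\mu_0$ be a prior probability measure on a measurable space $U$, and let $\Phi:U\to\R$ be the negative log-likelihood of the data $y$. We assume that $Z=\int_U e^{-\Phi}\dd\mu_0$ is finite, so that the posterior is $\mathrm{d}\mu^y=Z^{-1}e^{-\Phi}\dd\mu_0$. A random surrogate for $\Phi$ is a jointly measurable random function $\Phi_N:U\to\R$, and $\EE$ denotes expectation over its randomness. The \emph{mean-based} and \emph{marginal} approximations are the probability measures
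\[
\mathrm{d}\mu^{y,N}_{\mathrm{mean}}\propto \exp\big(-\EE[\Phi_N]\big)\dd\mu_0,
\qquad
\mathrm{d}\mu^{y,N}_{\mathrm{marginal}}\propto \EE\big[\exp(-\Phi_N)\big]\dd\mu_0,
\]
where the first definition presupposes that $\EE[\Phi_N]$ is finite. For probability measures $\tilde\mu\ll\mu$, the Hellinger distance is given by
\[
\dhh(\mu,\tilde\mu)^2=\frac12\int_U\bigg(1-\sqrt{\frac{\mathrm{d}\tilde\mu}{\mathrm{d}\mu}}\bigg)^2\dd\mu
=\int_U\bigg(1-\sqrt{\frac{\mathrm{d}\tilde\mu}{\mathrm{d}\mu}}\bigg)\dd\mu .
\]

\subsection{Error in the Approximate Posteriors}\label{ssec:hell}

Let $p_1,p_2\in[1,\infty]$ have H\"older conjugates $p_1',p_2'$. An infinite exponent stands for an essential supremum.

\begin{theorem}[Mean-based approximation]\label{thm:mean}
If $\|\exp(\Phi-\EE[\Phi_N])\|_{L^{p_1}_{\mu^y}(U)}\le C_1$, then $\mu^{y,N}_{\mathrm{mean}}$ is well defined and
\[
\dhh\big(\mu^y,\mu^{y,N}_{\mathrm{mean}}\big)\le\tfrac12\sqrt{1+C_1}\;\big\|\Phi-\EE[\Phi_N]\big\|_{L^{2p_1'}_{\mu^y}(U)}.
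\]
\end{theorem}

\begin{theorem}[Marginal approximation]\label{thm:marg}
If $\big\|\EE[\exp(p_2(\Phi-\Phi_N))]^{1/p_2}\big\|_{L^{2p_1}_{\mu^y}(U)}\le C_1$, then $\mu^{y,N}_{\mathrm{marginal}}$ is well defined and
\[
\dhh\big(\mu^y,\mu^{y,N}_{\mathrm{marginal}}\big)\le\tfrac12\sqrt{1+C_1^2}\;\Big\|\EE\big[|\Phi-\Phi_N|^{p_2'}\big]^{1/p_2'}\Big\|_{L^{2p_1'}_{\mu^y}(U)}.
\]
\end{theorem}

In \cite{hstz} the approximate normalization constants are also assumed to be bounded above and below, and the constants in the conclusions depend on these bounds and on $Z$. To avoid this, we view each approximation as an exponential tilt of $\mu^y$ and apply the following lemma.

\begin{lemma}\label{lem:tilt}
Let $\psi:U\to\R$ be measurable with $z=\int_U e^\psi\dd\mu^y<\infty$, and let $\mathrm{d}\tilde\mu=z^{-1}e^\psi\dd\mu^y$. Then
\[
4\,\dhh(\mu^y,\tilde\mu)^2\le\int_U\max\{1,e^\psi\}\,\psi^2\dd\mu^y .
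\]
\end{lemma}

The idea is that of Barron and Sheu \cite[Lemma 1]{bs91}, except that we keep the exponential factor under the integral. Another known way of removing normalization constants is to compare square roots of unnormalized densities, see \cite[Lemma A.2]{ct22}. Our proof passes through the Kullback--Leibler divergence, so Theorems \ref{thm:mean} and \ref{thm:marg} also hold with $\dhh(\mu^y,\cdot)$ replaced by the larger quantity $(\frac12\mathrm{KL}(\mu^y\,\|\,\cdot))^{1/2}$.

\section{Gaussian Process Regression}\label{sec:gp}

Subsection \ref{ssec:setup} recalls the predictive mean, and subsection \ref{ssec:norms} defines the norms in which its error is measured. The design theorem is stated and discussed in subsection \ref{ssec:design}.

\subsection{Set-up}\label{ssec:setup}

From now on $U\subseteq\R^d$ is a bounded Lipschitz domain, and $\mu^y$ has a Lebesgue density $\pi^y$, extended by zero outside $U$. Let $k$ be a covariance kernel whose reproducing kernel Hilbert space $H_k(U)$ is the Sobolev space $H^\tau(U)$, with equivalent norms. Thus $\tau>d/2$, and we work with continuous representatives.

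Conditioning the centred Gaussian process with covariance $k$ on the values of $f\in H^\tau(U)$ at training points $D_N=\{u^1,\dots,u^N\}\subseteq U$ gives the predictive mean
\[
m_N^f(u)=k(u,D_N)^TK(D_N,D_N)^{-1}f(D_N),
\]
where $K(D_N,D_N)$ is the Gram matrix. This is the orthogonal projection of $f$ in $H_k(U)$ onto the span of $k(\cdot,u^1),\dots,k(\cdot,u^N)$, so
\begin{equation}\label{eq:proj}
f-m_N^f=0\ \text{ on } D_N,\qquad \|f-m_N^f\|_{H_k(U)}\le\|f\|_{H_k(U)} .
\end{equation}
In particular $f-m_N^f$ is bounded uniformly in $D_N$. For $f=\Phi$, Theorem \ref{thm:mean} with $p_1=\infty$ therefore bounds the error in the mean-based posterior by a constant times $\|\Phi-m_N^\Phi\|_{L^2_{\mu^y}(U)}$.

\subsection{Weighted Sobolev Norms}\label{ssec:norms}

We write $|\cdot|$ for Euclidean norms and $\nabla^jg$ for the array of derivatives of order $j$. For measurable $A\subseteq\R^d$, $j\in\N_0$ and $0<\sigma<1$, let $J_\sigma(z)=\sigma(1-\sigma)|z|^{-d-2\sigma}$ and
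\[
|g|_{j,A}^2=\int_A|\nabla^jg(u)|^2\dd u,\qquad
|g|_{j+\sigma,A}^2=\int_A\int_A|\nabla^jg(u)-\nabla^jg(v)|^2J_\sigma(u-v)\dd v\dd u .
\]
For real $s\ge0$, the Sobolev norm is given by $\|g\|_{H^s(A)}^2=|g|_{s,A}^2+\sum_{j\in\N_0,\,j<s}|g|_{j,A}^2$.

The weighted norm $\|g\|_{H^s_{\mu^y}(U)}$ is obtained by inserting $\pi^y(u)$ in the single integrals and $\min\{\pi^y(u),\pi^y(v)\}$ in the double integral. For integer $s$ this is the usual weighted norm. The fractional case is not spelled out in \cite{hstz}, and we have taken the largest weight that is bounded by the density at each of the two points. For bounded $\pi^y$, our bounds therefore also cover the definition with $\mu^y\otimes\mu^y$ in the double integral.

We use three standard facts, see \cite[Chapter 3 and Appendix A]{mclean}.
\begin{enumerate}
\item[(S1)] On a bounded Lipschitz domain $A$ there is a bounded extension operator $H^\tau(A)\to H^\tau(\R^d)$.
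\item[(S2)] If $A$ is a ball or $\R^d$, then $\sup_A|g|+\|g\|_{H^s(A)}\le C\|g\|_{H^\tau(A)}$ for $0\le s\le\tau$.
\item[(S3)] If $A$ is a ball, the embedding $H^\tau(A)\subseteq H^{\lceil\tau\rceil-1}(A)$ is compact.
\end{enumerate}
The factor $\sigma(1-\sigma)$ serves only to make the constant in (S2) independent of $s$. This follows from (S1), Plancherel's theorem and the bound $\int\min\{4,|\xi|^2|z|^2\}J_\sigma(z)\dd z\le C(d)|\xi|^{2\sigma}$.

\subsection{Error Bounds and the Choice of Training Points}\label{ssec:design}

A set $A$ satisfies an \emph{interior cone condition} with angle $\theta\in(0,\pi/2)$ and radius $R\in(0,1]$ if for each $u\in A$ there is a unit vector $\xi$ with
\[
\{u+z:\ |z|\le R,\ z\cdot\xi\ge|z|\cos\theta\}\subseteq A .
\]
The fill distance of $D_N$ in $A$ is $h_{D_N,A}=\sup_{u\in A}\inf_{u^n\in D_N\cap A}|u-u^n|$. All the analysis we need is contained in the following deterministic estimate.

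\begin{proposition}\label{prop:zeros}
Let $g\in H^\tau(\R^d)$, $r\in\N_0$ and $w_0,\dots,w_r\ge0$. Suppose that
\begin{enumerate}
\item[(i)] $B_1,\dots,B_r\subseteq\R^d$ are measurable and satisfy interior cone conditions with angle $\theta$ and radii $R_1,\dots,R_r$,
\item[(ii)] $g$ has a zero in every closed ball of radius $h_i>0$ that is contained in $B_i$,
\item[(iii)] $\pi^y\le w_i$ on $B_i$, and $\pi^y\le w_0$ outside $B_1\cup\dots\cup B_r$.
\end{enumerate}
Then, with a constant $C=C(d,\tau,\theta,\min_iR_i)$,
\[
\|g\|_{H^\beta_{\mu^y}(U)}^2\le C\Big(w_0+\sum_{i=1}^rw_i\,h_i^{2(\tau-\beta)}\Big)\|g\|_{H^\tau(\R^d)}^2,\qquad 0\le\beta\le\tau .
\]
Moreover, there is $c=c(d,\tau,\theta)>0$ such that $C$ does not depend on the radii if $h_i\le cR_i$ for all $i$.
\end{proposition}

Estimating functions with scattered zeros by rescaling a local inequality goes back to Duchon \cite{duchon}, and was developed in \cite{nww05,alt12}. Those proofs combine local polynomial approximation, stable recovery of polynomials from point values, and a covering of the domain. Here the first two ingredients are replaced by the compactness argument familiar from the Deny--Lions lemma \cite{dl54}, so all we need about polynomials is that a nonzero one cannot vanish on a ball. The covering is replaced by integration over the centre of the ball, a device also used by Krieg, Novak and Sonnleitner \cite[Section 3]{kns22} in their analysis of moving least squares.

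\begin{theorem}[Random training points]\label{thm:design}
Let $U$ and $k$ be as in subsection \ref{ssec:setup}, let $f\in H^\tau(U)$, and let $\pi^y$ be bounded. Suppose there are $C_1,\rho_{\min},\theta,R>0$ such that, for every $N\in\N$,
\begin{enumerate}
\item[(i)] $U_N$ is a measurable set on which $\pi^y\le C_1^2N^{-2\tau/d}$,
\item[(ii)] $D_N$ consists of $N$ independent draws from a probability measure $\nu_N$ on $U$ whose density is at least $\rho_{\min}$ on $U\setminus U_N$,
\item[(iii)] $U\setminus U_N$ satisfies an interior cone condition with angle $\theta$ and radius $R$.
\end{enumerate}
Then there is a constant $C$, independent of $f$, $N$ and $\beta\in[0,\tau]$, such that
\begin{equation}\label{eq:rate}
\EE_{\nu_N}\Big[\|f-m_N^f\|_{H^\beta_{\mu^y}(U)}\Big]\le C\Big(\frac{\log(2N)}{N}\Big)^{\frac{\tau-\beta}{d}}\|f\|_{H^\tau(U)} .
\end{equation}
In particular, for every $\varepsilon>0$ the left-hand side is at most $C_\varepsilon N^{-\frac{\tau-\beta}{d}+\varepsilon}\|f\|_{H^\tau(U)}$.

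Next, let $U\setminus U_N\subseteq B_1\cup\dots\cup B_r$, where the $B_i$ are nonempty measurable sets satisfying interior cone conditions with angle $\theta'$ and radii $R_i$. Given finite thresholds $h_0(B_i)$, let $\mathcal E$ be the event that $h_{D_N,B_i}\le h_0(B_i)$ for all $i$. Then, for $0\le\beta\le\tau$,
\begin{multline}\label{eq:local}
\EE_{\nu_N}\Big[\|f-m_N^f\|_{H^\beta_{\mu^y}(U)}\,\mathrm I_{\mathcal E}\Big]\\
\le C'\bigg(\Big(\sup_{U_N}\pi^y\Big)^{\frac12}+\sum_{i=1}^r\Big(\sup_{B_i}\pi^y\Big)^{\frac12}\,\EE_{\nu_N}\Big[h_{D_N,B_i}^{\tau-\beta}\,\mathrm I_{\mathcal E}\Big]\bigg)\|f\|_{H^\tau(U)} .
\end{multline}
The constant $C'$ depends only on $U,k,\tau,\theta'$ and $\min_iR_i$. For the thresholds $h_0(B_i)=c(d,\tau,\theta')R_i$ it does not depend on the radii.
\end{theorem}

The bounds \eqref{eq:rate} and \eqref{eq:local} give the two claims of \cite[Theorem 3]{hstz}. We do not need $U\setminus U_N$ or the $B_i$ to be Lipschitz domains, nor the sampling density to vanish on $U_N$, and $C'$ does not grow with $r$. The only probabilistic step is the standard union bound over empty grid cells, as in \cite{kns22}.

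\begin{remark}[Conventions implicit in the original statement]
We have made three points explicit. First, $\pi^y$ is bounded. This is used in Step 3 of the proof in \cite{hstz}, where the weight is dropped. Second, the cone condition in (iii) is uniform in its radius as well as its angle. Such uniformity is used in the same step, where the threshold constant of the sampling inequality is taken to be independent of $N$. Section \ref{sec:ex} shows that the first claim is false if either assumption is omitted, while our proof of the second claim uses neither. Third, the constant in front of $N^{-(\tau-\beta)/d+\varepsilon}$ may depend on $\varepsilon$, as it does in the original proof, where logarithms are absorbed into $N^\varepsilon$. We make no claim for $\varepsilon=0$. Both proofs control the error for all $f$ simultaneously, and for such bounds the logarithm is in general unavoidable \cite[Theorem 2]{kns22}. $\blacksquare$
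\end{remark}

\section{Examples}\label{sec:ex}

We close with the two counterexamples. In both, $\nu_N$ is the uniform distribution on $U\setminus U_N$, and all hypotheses written out in \cite[Theorem 3]{hstz} hold.

\begin{example}[Unbounded density]
Let $U=(0,1)$, $U_N=\emptyset$ and $k(u,v)=e^{-|u-v|}$, so that $\tau=1$. Take $\pi^y(u)=\frac12u^{-1/2}$ and $f(u)=u^{3/4}\in H^1(U)$. Then $\int_U|f'|^2\pi^y\dd u=\infty$, whereas $m_N^f$ is Lipschitz. The error for $\beta=1$ is therefore infinite for every design.
\end{example}

\begin{example}[Shrinking cone radius]
Let $U=(0,1)\times(0,3)$ and $\tau>1$. Let $\mu^y$ be uniform on $\{u\in U:u_2<u_1^2\}$, and put $U_N=\{u\in\overline U:u_2\ge u_1^2+1/N\}$. The domains $U\setminus U_N$ are piecewise smooth with the same four corner angles, so they satisfy cone conditions with a common angle.

Fix a smooth $\phi$, supported in $(-1,1)^2$ and equal to $1$ on $[-\frac12,\frac12]^2$, and let $f(u)=\phi(u/t)$ with $t=\frac18N^{-1/3}$. Since $\nu_N(\{u_1<t\})\le t^3+3t/N\le1/(2N)$, we have $m_N^f=0$ with probability at least $\frac12$. Also $\|f\|_{L^2_{\mu^y}(U)}\ge(t/2)^{3/2}$ and $\|f\|_{H^\tau(U)}\le Ct^{1-\tau}$. The expected error for $\beta=0$ is thus at least a constant times $N^{-(2\tau+1)/6}\|f\|_{H^\tau(U)}$. As $(2\tau+1)/6<\tau/2$, the rate $N^{-\tau/2+\varepsilon}$ fails for small $\varepsilon$.
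\end{example}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{lem:tilt}]
Applying $\log x\le x-1$ first to $x=\sqrt{e^\psi/z}$ and then to $x=z$ gives
\[
2\,\dhh(\mu^y,\tilde\mu)^2=2\int_U\Big(1-\sqrt{e^\psi/z}\Big)\dd\mu^y
\le\int_U(\log z-\psi)\dd\mu^y\le\int_U\big(e^\psi-1-\psi\big)\dd\mu^y .
\]
The middle integral is $\mathrm{KL}(\mu^y\,\|\,\tilde\mu)$. By Taylor's theorem, $e^\psi-1-\psi\le\frac12\max\{1,e^\psi\}\psi^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Take $\psi=\Phi-\EE[\Phi_N]$ in Lemma \ref{lem:tilt}, so that $z\le C_1$ and $\tilde\mu=\mu^{y,N}_{\mathrm{mean}}$. By H\"older's inequality,
\[
4\,\dhh(\mu^y,\tilde\mu)^2\le\|1+e^\psi\|_{L^{p_1}_{\mu^y}}\|\psi^2\|_{L^{p_1'}_{\mu^y}}\le(1+C_1)\|\psi\|^2_{L^{2p_1'}_{\mu^y}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:marg}]
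Put $\delta=\Phi-\Phi_N$, $a=\EE[e^{p_2\delta}]^{1/p_2}$ and $b=\EE[|\delta|^{p_2'}]^{1/p_2'}$. We may assume that $b$ is finite almost everywhere. Take $\psi=\log\EE[e^\delta]$ in Lemma \ref{lem:tilt}, so that $z\le C_1$ and $\tilde\mu=\mu^{y,N}_{\mathrm{marginal}}$. Where $\psi\le0$, Jensen's inequality gives $|\psi|\le-\EE[\delta]\le b$. Where $\psi>0$, the inequalities $\psi\le2\sinh(\psi/2)$ and $e^\delta-1\le\delta e^\delta$ give
\[
\psi e^{\psi/2}\le e^\psi-1\le\EE[\delta e^\delta]\le ab .
\]
In both cases $\max\{1,e^\psi\}\psi^2\le(1+a^2)b^2$, and H\"older's inequality yields
\[
4\,\dhh(\mu^y,\tilde\mu)^2\le\|1+a^2\|_{L^{p_1}_{\mu^y}}\|b^2\|_{L^{p_1'}_{\mu^y}}\le(1+C_1^2)\|b\|^2_{L^{2p_1'}_{\mu^y}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:zeros}]
\underline{Step 1: Compactness.} Let $Q$ be the open ball of radius $L=2+1/\sin\theta$ about the origin. We claim that there is $M=M(d,\tau,\theta)\in\N$ such that
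\begin{equation}\label{eq:ref}
\|\varphi\|_{H^\tau(Q)}\le M\,|\varphi|_{\tau,Q}
\end{equation}
for every $\varphi\in H^\tau(Q)$ with the following property: there is an open unit ball in $Q$ all of whose closed sub-balls of radius $1/M$ contain a zero of $\varphi$.

Otherwise, for each $M$ there is such a function $\varphi_M$, with unit ball centred at $z_M$, for which $\|\varphi_M\|_{H^\tau(Q)}=1$ and $|\varphi_M|_{\tau,Q}<1/M$. By (S3), along a subsequence $z_M\to z$ and $\varphi_M$ converges in $H^{\lceil\tau\rceil-1}(Q)$. Since the top seminorms tend to zero, this subsequence converges in $H^\tau(Q)$, and hence uniformly by (S2). The limit $\varphi$ has norm $1$ and $|\varphi|_{\tau,Q}=0$, so it is a nonzero polynomial. But each $x$ with $|x-z|<1$ is eventually within $1/M$ of a zero of $\varphi_M$. Thus $\varphi$ vanishes on a ball, which is a contradiction.

Set $c=1/(LM)$. If $h_i>cR_i$, then $w_i\le(cR_i)^{-2\tau}w_ih_i^{2(\tau-\beta)}$, so we may discard $B_i$ and add $w_i$ to $w_0$. We therefore assume that $t_i:=Mh_i\le R_i/L\le1$ for all $i$. We also assume that $\|g\|_{H^\tau(\R^d)}=1$. From here on, constants depend only on $d$, $\tau$ and $\theta$.

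\medskip\noindent
\underline{Step 2: Scaling and averaging.} Fix $i$ and write $t=t_i$. Suppose $|x-u|<t$ for some $u\in B_i$. The cone at $u$, with axis $\xi$, contains the open ball of radius $t$ about $u+t\xi/\sin\theta$, and this ball lies in $Q_x=x+tQ$. By assumption (ii), \eqref{eq:ref} applies to $\varphi=g(x+t\,\cdot)$. Since $|\varphi|_{s,Q}=t^{s-d/2}|g|_{s,Q_x}$, (S2) gives
\[
|g|_{s,Q_x}^2\le Ct^{2(\tau-s)}|g|_{\tau,Q_x}^2,\qquad0\le s\le\tau .
\]
Integrate this over all $x$ with $\operatorname{dist}(x,B_i)<t$, and exchange the order of integration. On the right, a point or pair of points lies in $Q_x$ only for $x$ in a ball of radius $Lt$. On the left, a point $u\in B_i$ and any $v$ with $|u-v|<t$ both lie in $Q_x$ for all $x$ in the ball of radius $t$ about $u$. The ratio of these two volumes is $L^d$. Hence, for integers $0\le j\le\beta$,
\begin{equation}\label{eq:int}
|g|_{j,B_i}^2\le Ct_i^{2(\tau-j)}\le Ct_i^{2(\tau-\beta)} .
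\end{equation}
If $\sigma=\beta-\lfloor\beta\rfloor>0$, the choice $s=\beta$ also gives, with $G=\nabla^{\lfloor\beta\rfloor}g$,
\begin{equation}\label{eq:near}
\int_{B_i}\int_{|u-v|<t_i}|G(u)-G(v)|^2J_\sigma(u-v)\dd v\dd u\le Ct_i^{2(\tau-\beta)} .
\end{equation}

\medskip\noindent
\underline{Step 3: Summation.} Points outside $\bigcup_iB_i$, and pairs containing such a point, contribute at most $w_0\|g\|^2_{H^\beta(\R^d)}\le Cw_0$ to $\|g\|^2_{H^\beta_{\mu^y}(U)}$. The rest of each single integral is bounded by multiplying \eqref{eq:int} by $w_i$ and summing over $i$. This finishes the proof for integer $\beta$.

For the rest of the double integral, let $\Delta_i(u,v)=|G(u)-G(v)|^2$ if $|u-v|<t_i$, and $\Delta_i(u,v)=2|G(u)|^2$ otherwise. For $u\in B_i$ and $v\in B_\ell$ we have
\[
\min\{\pi^y(u),\pi^y(v)\}\,|G(u)-G(v)|^2\le w_i\Delta_i(u,v)+w_\ell\Delta_\ell(v,u).
\]
Assign each point to the first $B_i$ containing it, and integrate against $J_\sigma(u-v)$. By symmetry, \eqref{eq:near} and $\int_{|z|\ge t}J_\sigma(z)\dd z\le Ct^{-2\sigma}$, the result is at most
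\[
2\sum_{i=1}^rw_i\int_{B_i}\int_{\R^d}\Delta_i(u,v)J_\sigma(u-v)\dd v\dd u
\le C\sum_{i=1}^rw_i\Big(t_i^{2(\tau-\beta)}+t_i^{-2\sigma}|g|^2_{\lfloor\beta\rfloor,B_i}\Big).
\]
By the first inequality in \eqref{eq:int}, this is at most $C\sum_iw_ih_i^{2(\tau-\beta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
By \eqref{eq:proj}, the norm equivalence and (S1), the error $f-m_N^f$ has an extension $g$ that vanishes on $D_N$ and satisfies $\|g\|_{H^\tau(\R^d)}\le C(U,k,\tau)\|f\|_{H^\tau(U)}$. We apply Proposition \ref{prop:zeros} to $g$.

\medskip\noindent
\underline{Proof of \eqref{eq:rate}.} Partition $\R^d$ into cubes of side $\gamma$, where
\[
\rho_{\min}\gamma^d=\Big(1+\frac\tau d\Big)\frac{\log(2N)}N\ge\frac1N .
\]
Each cube contained in $U\setminus U_N$ has $\nu_N$-mass at least $\rho_{\min}\gamma^d$. So there are at most $N$ such cubes, and each misses $D_N$ with probability at most $\exp(-N\rho_{\min}\gamma^d)\le N^{-1-\tau/d}$. Hence, outside an event of probability at most $N^{-\tau/d}$, all of them meet $D_N$. In that case every closed ball of radius $h_1=\sqrt d\,\gamma$ in $U\setminus U_N$ meets $D_N$, because it contains the cube in which its centre lies. Proposition \ref{prop:zeros} with $r=1$, $B_1=U\setminus U_N$, $w_0=C_1^2N^{-2\tau/d}$ and $w_1=\sup\pi^y$ then gives
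\[
\|f-m_N^f\|_{H^\beta_{\mu^y}(U)}\le C\big(N^{-\tau/d}+\gamma^{\tau-\beta}\big)\|f\|_{H^\tau(U)} .
\]
On the exceptional event, the error is at most $C\|f\|_{H^\tau(U)}$ by (S2) and the boundedness of $\pi^y$. This adds at most $CN^{-\tau/d}\|f\|_{H^\tau(U)}$ to the expectation, and \eqref{eq:rate} follows.

\medskip\noindent
\underline{Proof of \eqref{eq:local}.} On $\mathcal E$, every closed ball of radius $h_i=h_{D_N,B_i}\in(0,\infty)$ centred in $B_i$ meets $D_N$. Apply Proposition \ref{prop:zeros} with these $h_i$, with $w_0=\sup_{U_N}\pi^y$ (zero if $U_N$ is empty) and with $w_i=\sup_{B_i}\pi^y$. Taking square roots, using their subadditivity, and integrating over $\mathcal E$ gives \eqref{eq:local}.
\end{proof}

\end{document}
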